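\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\cv}{{\mathbf c}}
\newcommand{\Ac}{{\mathcal A}}
\newcommand{\Bc}{{\mathcal B}}
\newcommand{\Cc}{{\mathcal C}}
\newcommand{\Dc}{{\mathcal D}}
\newcommand{\Gc}{{\mathcal G}}
\newcommand{\Hc}{{\mathcal H}}
\newcommand{\Jc}{{\mathcal J}}
\newcommand{\Pc}{{\mathcal P}}
\newcommand{\Tc}{{\mathcal T}}
\newcommand{\Vc}{{\mathcal V}}
\newcommand{\Wc}{{\mathcal W}}
\newcommand{\rsf}{{\mathsf r}}
\newcommand{\Bsf}{{\mathsf B}}
\newcommand{\Hsf}{{\mathsf H}}
\newcommand{\Ksf}{{\mathsf K}}
\newcommand{\Msf}{{\mathsf M}}
\newcommand{\Nsf}{{\mathsf N}}
\newcommand{\Rsf}{{\mathsf R}}
\newcommand{\E}{{\mathbb E}}

\begin{document}

\title{Caching in Combination Networks: A Staircase Tradeoff Between the Loads of the Two Hops}
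\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a combination network, a server reaches $\Ksf=\binom{\Hsf}{\rsf}$ cache-aided users through $\Hsf$ relays, and each user listens to $\rsf$ relays. Wan, Ji, Piantanida and Tuninetti relieved the server's links by letting users download unrequested packets as side information. This paper asks how much must be spent on the second hop to obtain a given saving on the first.
For at least $\Ksf$ files and caches holding a fraction $\mu=t/\Ksf$ of the library, with integer $0<t<\Ksf$, the answer is a staircase. If the second-hop load lies in $[\frac{1-\mu}{\rsf-j+1},\frac{1-\mu}{\rsf-j})$, the optimal first-hop load over all placements and deliveries is of order $\frac{\Ksf-t}{\Hsf(t+1)}\min\{\Hsf/\rsf,t^{1/j}\}$. The constants depend only on $\rsf$ and on the relative distance to the right end of the interval.
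For fixed $\rsf$ and $t\to\infty$ with $t=o(\Hsf)$, we obtain two asymptotically exact results: the load region at the scale of routing, and the least second-hop load for any first-hop budget whose order lies strictly between two steps. In the same regime, for separation schemes that download each multicast message on its own, we determine the height of step $j\geq2$ to within a factor $O(\min\{j,\log\rsf\})$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Coded caching, introduced by Maddah-Ali and Niesen (MAN)~\cite{man}, turns the users' memories into multicasting opportunities. When each of $\Ksf$ users stores a fraction $\mu=t/\Ksf$ of the library, any demands can be met by one coded message for each group of $t+1$ users. On a shared link every message is sent once. In a network, it may have to travel along many routes.

The standard model for studying this loss is the {\it combination network}~\cite{ji}. The server has one link to each of $\Hsf$ relays, and there is one user for every set of $\rsf$ relays. Let $\Rsf_1$ be the load of a server-to-relay link and $\Rsf_2$ that of a relay-to-user link. If every MAN message had to leave the server only once, $\Rsf_1$ would equal
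\begin{align}
\Rsf_0:=\frac{\Ksf-t}{\Hsf(t+1)}.
\end{align}
Routing uses $\Rsf_1=(t+1)\Rsf_0$ and has the smallest possible second-hop load, $\Rsf_2=(1-\mu)/\rsf$.

Wan, Ji, Piantanida and Tuninetti~\cite{wan} reached $\Rsf_1\leq(1+t/\rsf)\Rsf_0$ with a two-phase delivery. Users first overhear pieces of messages meant for others, and then use them to decode sums of $\rsf$ pieces. Each useful piece of the second phase thus takes up to $\rsf$ downloaded pieces. The max link-load, which is the metric of~\cite{wan}, does not see this expense because the first hop dominates. We ask whether the expense is necessary, and what a given amount of it can buy.

\paragraph*{\textbf{Related Work}}
The schemes of~\cite{tang,zy} keep $\Rsf_2$ at its minimum and improve on routing by a factor $1+\rsf t/\Hsf$ when $\rsf t/\Hsf$ is an integer. Refinements based on the topology appear in~\cite{srds,asym}. The cut-set bounds of~\cite{zy} constrain $\Rsf_1$ and $\Rsf_2$ separately, and the converse bounds of~\cite{bounds} concern the max link-load. The closest work on the pair $(\Rsf_1,\Rsf_2)$ is~\cite{relays}. It gives a scheme for cache-aided relays that lowers $\Rsf_1$ while raising $\Rsf_2$, without a matching converse. Unequal capacities on the two hops are considered in~\cite{bayat} for routing-based delivery. For fixed $\rsf\geq 2$ and $t=o(\Hsf)$, we know of no published scheme whose gain over routing grows without bound with $t$.

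We borrow several tools. Our second phase treats the relays as the caches of a multi-access system, in the spirit of~\cite{mkr}. The relays use the conversion from replicated to polynomial secret sharing of~\cite{cdi}. A user receives a Reed--Solomon codeword with desired symbols added in known positions, as in private information retrieval~\cite{srr,fghk}; see also~\cite{fikw}. Sampling a random set of nodes in a converse goes back to Katz and Trevisan~\cite{kt}.

\paragraph*{\textbf{Contributions and Paper Organization}}
The model is in Section~\ref{sec:model}. We assume at least $\Ksf$ files and an integer $t$ with $0<t<\Ksf$. Section~\ref{sec:schemes} contains the following results.
\\
{\it Delivery:} for each $j\in[2:\rsf]$, the relays can align all the side information that a user needs into $j-1$ of its $\rsf$ received dimensions. The resulting load $\Rsf_2=\frac{1-\mu}{\rsf-j+1}$ does not depend on the multicasting gain (Theorem~\ref{thm:ach}).
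\\
{\it Staircase:} for $\frac{1-\mu}{\rsf-j+1}\leq\Rsf_2<\frac{1-\mu}{\rsf-j}$, the optimal $\Rsf_1$ under arbitrary placement is of order $\Rsf_0\min\{\Hsf/\rsf,t^{1/j}\}$. The constants depend only on $\rsf$ and on $\Rsf_2/(1-\mu)$ (Theorem~\ref{thm:stair}).
\\
{\it Exact asymptotics:} let $\rsf$ be fixed, $t\to\infty$ and $t=o(\Hsf)$. At the minimum $\Rsf_2$, routing is asymptotically optimal. The optimal $\Rsf_1$ then falls linearly, and it is a vanishing fraction of the routing load once users download $\frac{\rsf}{\rsf-1}$ times the minimum. If $\Rsf_1/\Rsf_0$ has order strictly between $t^{1/j}$ and $t^{1/(j-1)}$, the optimal $\Rsf_2$ is asymptotic to $\frac{1-\mu}{\rsf-j+1}$ (Theorem~\ref{thm:exact}).
\\
{\it Step heights:} in the same regime, consider separation schemes that download each MAN message on its own. At the left end of step $j\geq2$, their best $\Rsf_1/\Rsf_0$ is $\big(\binom{\rsf}{j-1}t\big)^{1/j}$ up to a factor $O(\min\{j,\log\rsf\})$ (Theorem~\ref{thm:height}). The proof uses an improved first phase and an entropy argument in place of the cut-set bound.
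\\
Section~\ref{sec:num} gives numerical values and open questions.

\section{System Model}
\label{sec:model}

\paragraph*{\textbf{Notation Convention}}
We write $[a:b]$ for the integers from $a$ to $b$, $[n]$ for $[1:n]$, and $[y]^+$ for $\max\{y,0\}$. For signals and caches, a set in the subscript denotes a collection, as in $X_{\Pc}=(X_h:h\in\Pc)$. A Reed--Solomon (RS) code of dimension $a$ over a field of size $n$ exists for every length between $a$ and $n$. It has $n^a$ words, any two of which agree in at most $a-1$ coordinates.

\paragraph*{\textbf{System Model}}
There are $\Hsf$ relays without caches and $\Ksf=\binom{\Hsf}{\rsf}$ users, where $2\leq\rsf<\Hsf$. User $k$ is attached to the relays in $\Hc_k$, and the sets $\Hc_k$ run over all $\rsf$-subsets of $[\Hsf]$. All links are noiseless and orthogonal. The server holds $\Nsf\geq\Ksf$ independent uniform files $F_1,\dots,F_\Nsf$ of $\Bsf$ bits each. Before the demands are known, user $k$ stores an arbitrary function $Z_k$ of the files, of at most $\Msf\Bsf$ bits. We take
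\begin{align*}
\mu:=\Msf/\Nsf=t/\Ksf,\qquad t\in[1:\Ksf-1].
\end{align*}

The demands $d_1,\dots,d_\Ksf$ are then made public. Relay $h$ receives a function $X_h$ of the files, of at most $\Rsf_1\Bsf$ bits. To each attached user $k$ it sends a function $X_{h\to k}$ of $X_h$, of at most $\Rsf_2\Bsf$ bits. For every demand vector, user $k$ must decode $F_{d_k}$ from its cache and its $\rsf$ signals, with error probability vanishing as $\Bsf\to\infty$. Such pairs $(\Rsf_1,\Rsf_2)$ and their limits are {\it achievable}. We denote by $\Rsf_1^\star(\Rsf_2)$ the least achievable $\Rsf_1$ for a given $\Rsf_2$, and define $\Rsf_2^\star(\Rsf_1)$ likewise.

In the schemes, $\Bsf$ is chosen so that all divisions are exact. In the converses we omit Fano terms, which vanish as $\Bsf\to\infty$ for each fixed network.

\section{Delivery Schemes with Aligned Side Information}
\label{sec:schemes}

\subsection{High Level Description of the Scheme}

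\paragraph{MAN placement and messages}
We follow the separation approach~\cite{sep,wan}. File $F_i$ is cut into equal subfiles $F_{i,\Wc}$, one for each $t$-set $\Wc$ of users, and $F_{i,\Wc}$ is stored by the users in $\Wc$. For each $(t+1)$-set $\Jc$ of users, the server forms
\begin{align}
W_\Jc:=\oplus_{k\in\Jc}F_{d_k,\Jc\setminus\{k\}}.
\end{align}
It suffices to deliver $W_\Jc$ to the users in $\Jc$~\cite{man}. Measured in files, these messages have total length $\Hsf\Rsf_0$. Those needed by one user have total length $1-\mu$.

\paragraph{Packets}
Fix distinct elements $z_1,\dots,z_\Hsf$ of a finite field of characteristic two. Each message is cut into {\it packets} of $\rsf$ field symbols, and a packet is read as a polynomial $w(z)$ of degree less than $\rsf$. User $k$ recovers $w$ from the values $w(z_h)$, $h\in\Hc_k$. We say that $w(z_h)$ is {\it due from relay $h$}.

Two baseline schemes~\cite{ji} have $\Rsf_2=(1-\mu)/\rsf$. {\it Routing} carries the due symbols separately for each user, so $\Rsf_1=(t+1)\Rsf_0$. {\it Flooding} gives relay $h$ the value $w(z_h)$ of every packet, so $\Rsf_1=(\Hsf/\rsf)\Rsf_0$.

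\paragraph{Delivery}
The first phase copies each packet to several relays. In contrast to~\cite{wan}, these copies stay at the relays. The second phase gives each relay long sums of symbols that are due from it to different users. The other relays of a user hold the interfering terms, and they send only linear combinations of them. The same downloaded combinations clean several sums at once.

\subsection{Example~1}

Let $\rsf=3$ and name users by their relays. User $\{1,2,3\}$ needs a symbol $A$ from relay~$1$ and a symbol $B$ from relay~$2$. Suppose that both were copied to relays $4$ and $5$. User $\{1,4,5\}$ needs $A'$, which was copied to relays $2$ and $3$. User $\{2,4,5\}$ needs $B'$, which was copied to relays $1$ and $3$. The server sends $A+A'$ to relay~$1$ and $B+B'$ to relay~$2$, and each sum serves two users.

With forwarding, user $\{1,2,3\}$ would download the two sums together with $A'$ and $B'$. Instead, relays $1$, $2$ and $3$ send
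\begin{align*}
(A+A')+B',\qquad (B+B')+A',\qquad A'+B',
\end{align*}
respectively. The user subtracts the third symbol from the first two and obtains $A$ and $B$. Nothing changes if $A'$ and $B'$ are themselves sums of many symbols. The multicasting gain can therefore grow while the download stays at three symbols for two.

\subsection{Detailed Description of the Scheme}
\label{sub:basic}

Fix $j\in[2:\rsf]$ and a positive integer $n$ with $q:=(\rsf-1)n+1\leq\Hsf$. Fix a nonempty code $\Cc\subseteq[n]^{\rsf-1}$ in which distinct words agree in at most $j-2$ coordinates.

\paragraph*{First phase}
Divide the packets of each $W_\Jc$ into $\Hsf!$ equal parts $W_{\Jc,\sigma}$, indexed by the orderings $\sigma$ of the relays. Send $W_{\Jc,\sigma}$ to the first $q$ relays of $\sigma$. Every relay gets a fraction $q/\Hsf$ of every message, which is a load of $q\Rsf_0$.

\paragraph*{Second phase}
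Let $\Gc$ be a set of $\Hsf$ {\it positions}, consisting of a position $0$, the grid $[\rsf-1]\times[n]$, and $\Hsf-q$ spare positions. For $\cv\in\Cc$ put
\begin{align*}
\Bc_\cv:=\{0\}\cup\{(i,c_i):i\in[\rsf-1]\}.
\end{align*}
Fix an ordering $\tau_\cv$ of $\Gc\setminus\Bc_\cv$ in which the grid positions come first. A bijection $\phi:\Gc\to[\Hsf]$ and a word $\cv$ determine three objects: the user $k$ with $\Hc_k=\phi(\Bc_\cv)$, its relay $h=\phi(0)$, and the ordering $\omega=\phi(\tau_\cv)$ of $[\Hsf]\setminus\Hc_k$. Every triple $(k,h,\omega)$ arises from exactly $|\Cc|(\rsf-1)!$ pairs $(\phi,\cv)$, since $\cv$ is arbitrary and $\phi$ is then free only on $\Bc_\cv\setminus\{0\}$.

For a triple $(k,h,\omega)$, take all parts $W_{\Jc,\sigma}$ such that $k\in\Jc$ and $\sigma$ induces $\omega$ on $[\Hsf]\setminus\Hc_k$. Collect the symbols $w(z_h)$ of their packets. These symbols have total length $\frac{1-\mu}{\rsf(\Hsf-\rsf)!}$. Distribute them equally among the pairs $(\phi,\cv)$ of the triple, and call the resulting strings $V_{\phi,\cv}$. Every due symbol is now in a string, and every string has length
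\begin{align*}
\frac{1-\mu}{\rsf!\,(\Hsf-\rsf)!\,|\Cc|}=\frac{\Ksf-t}{\Hsf!\,|\Cc|}.
\end{align*}
For each $\phi$, the server sends the symbol-wise sum $\sum_{\cv\in\Cc}V_{\phi,\cv}$ to relay $\phi(0)$. A relay gets $(\Hsf-1)!$ sums, which is a load of $\Rsf_0(t+1)/|\Cc|$.

The first $q$ relays of $\sigma$ include at least $q-\rsf=(\rsf-1)(n-1)$ relays outside $\Hc_k$, and these form an initial segment of $\omega$. The choice of $\tau_\cv$ therefore gives the following property.
\begin{itemize}
\item[(P)] Every packet that contributes to $V_{\phi,\cv}$ is held by all relays $\phi(i,a)$ with $a\neq c_i$.
\end{itemize}

\paragraph*{Processing at the relays}
Consider a symbol $v$ of $V_{\phi,\cv}$, due to user $k$ from relay $h=\phi(0)$. Relay $h$ holds $v+\sum_{\cv'\neq\cv}w_{\cv'}(z_h)$, where the packet $w_{\cv'}$ contributes to $V_{\phi,\cv'}$. Let $\Dc_{\cv'}:=\{\phi(i,c_i):c'_i=c_i\}$ and define
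\begin{align}
P_v(z):=\sum_{\cv'\neq\cv}w_{\cv'}(z_h)\prod_{g\in\Dc_{\cv'}}\frac{z-z_g}{z_h-z_g}.
\label{eq:P}
\end{align}
This polynomial has three properties.
\begin{itemize}
\item[(i)] Its degree is at most $j-2$, because $|\Dc_{\cv'}|\leq j-2$.
\item[(ii)] Relay $h$ holds $v+P_v(z_h)$.
\item[(iii)] Every relay $g\in\Hc_k\setminus\{h\}$ can compute $P_v(z_g)$.
\end{itemize}
To see (iii), write $g=\phi(i,c_i)$. If $c'_i=c_i$, the term of $\cv'$ vanishes at $z_g$. Otherwise $g$ holds $w_{\cv'}$, by (P) applied to $\cv'$.

User $k$ is served in rounds. A round uses a set $\Tc\subseteq\Hc_k$ of $\rsf-j+1$ relays and one symbol $v_h$ due from each $h\in\Tc$. Let $P:=\sum_{h\in\Tc}P_{v_h}$. By (ii) and (iii), relay $g\in\Hc_k$ can send the single symbol
\begin{align}
\begin{cases}
P(z_g)+v_g, & g\in\Tc,\\
P(z_g), & g\notin\Tc.
\end{cases}
\end{align}
By (i), the $j-1$ symbols of the second kind determine $P$. The user then obtains all the $v_h$.

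We let $\Tc$ run through the $\rsf$ cyclic shifts of an interval in $\Hc_k$, so that the due symbols of all $\rsf$ relays are used up at the same rate. This is done for one message $W_\Jc$ at a time.

\paragraph*{Performance}
A round puts one symbol on each link of the user and delivers $\rsf-j+1$ symbols. Adding the loads of the two phases gives the following result.

\begin{thm}
\label{thm:ach}
For $j$, $n$ and $\Cc$ as above, with $(\rsf-1)n+1\leq\Hsf$, the pair
\begin{align}
\Rsf_1=\Rsf_0\Big((\rsf-1)n+1+\frac{t+1}{|\Cc|}\Big),\quad
\Rsf_2=\frac{1-\mu}{\rsf-j+1}
\label{eq:ach}
\end{align}
is achievable with MAN placement.
\end{thm}

An RS code gives $|\Cc|=n^{j-1}$ whenever $n\geq\rsf-1$ is a prime power. For $j=2$ and $j=\rsf$ this size is available for every $n$, from the repetition code and the full grid respectively.

\subsection{Optimality Results for the Scheme}
\label{sub:opt}

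The results of this subsection hold against all schemes, including those with coded placement. For $j=\rsf$, the right end of the interval below is $\infty$.

\begin{thm}
\label{thm:stair}
Let $\Nsf\geq\Ksf$, $t\in[1:\Ksf-1]$, $j\in[\rsf]$ and $\frac{1-\mu}{\rsf-j+1}\leq\Rsf_2<\frac{1-\mu}{\rsf-j}$. Put $\eta:=1-\frac{(\rsf-j)\Rsf_2}{1-\mu}\in(0,1]$. Then
\begin{align}
\frac{\eta^2}{12}\leq\frac{\Rsf_1^\star(\Rsf_2)}{\Rsf_0\min\{\Hsf/\rsf,\,t^{1/j}\}}\leq3\rsf^2.
\label{eq:stair}
\end{align}
The lower bound also holds for all smaller feasible $\Rsf_2$.
\end{thm}

The converse adapts the cut-set argument of~\cite{man,ji} to cuts that contain links of both hops.

\begin{lem}
\label{lem:cut}
Suppose that each of $s$ users has at least $i$ of its relays in a given set of $x$ relays. Then every achievable pair satisfies
\begin{align}
x\Rsf_1+s(\rsf-i)\Rsf_2\geq s(1-s\mu).
\label{eq:cut}
\end{align}
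\end{lem}

\begin{IEEEproof}
Let $\Vc$ be the set of these users, and take distinct demands. The files demanded in $\Vc$ can be decoded from $Z_\Vc$, the signals of the $x$ relays, and at most $s(\rsf-i)$ second-hop signals. In units of $\Bsf$ bits, the left side of~\eqref{eq:cut} is thus at least
\begin{align*}
H\big((F_{d_k})_{k\in\Vc}\,|\,Z_\Vc\big)\geq\sum_{k\in\Vc}H(F_{d_k}|F_1,\dots,F_{d_k-1},Z_\Vc).
\end{align*}
Average over the $\Nsf$ cyclic shifts of the file indices in the demands. By the chain rule, the right side becomes $\frac{s}{\Nsf}H(F_1,\dots,F_\Nsf|Z_\Vc)\geq\frac{s}{\Nsf}(\Nsf-s\Msf)$.
\end{IEEEproof}

Taking $x=i=0$ and $s=1$ recovers the bound $\Rsf_2\geq(1-\mu)/\rsf$ of~\cite{zy}. The intervals in Theorem~\ref{thm:stair} therefore cover every feasible $\Rsf_2$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:stair}]
{\it Upper bound.} Flooding always gives $\Rsf_1/\Rsf_0=\Hsf/\rsf$, so it remains to reach $3\rsf^2t^{1/j}$. For $j=1$, routing gives $t+1\leq2t$. For $j\geq2$, let $n$ be the least power of two with $n\geq\max\{\rsf,t^{1/j}\}$. Then $n\leq2\rsf t^{1/j}$. If $\rsf n>\Hsf$, flooding gives $\Hsf/\rsf<n$. Otherwise Theorem~\ref{thm:ach} with an RS code gives
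\begin{align*}
\Rsf_1/\Rsf_0\leq\rsf n+2t/n^{j-1}\leq(2\rsf^2+2)t^{1/j}\leq3\rsf^2t^{1/j}.
\end{align*}

{\it Lower bound.} Take $x:=\min\{\Hsf,\,j-1+\lceil\Hsf t^{-1/j}\rceil\}$ relays. At least $\Ksf/t$ users have $j$ or more of their relays among them. This is clear if $x=\Hsf$. Otherwise, list the relays of a random user in random order. The first $j$ of them all lie in the chosen set with probability at least $\big(\frac{x-j+1}{\Hsf}\big)^j\geq1/t$.

Put $\delta:=\eta(1-\mu)$ and $s:=1+\lfloor\delta/(2\mu)\rfloor$. Then $s\leq1/\mu=\Ksf/t$ and
\begin{align*}
s\geq\max\Big\{1,\frac{\delta}{2\mu}\Big\}\geq\frac{1+\delta/\mu}{3}\geq\frac{\eta}{3\mu}.
\end{align*}
Lemma~\ref{lem:cut} with $i=j$ yields
\begin{align*}
x\Rsf_1\geq s\big(\delta-(s-1)\mu\big)\geq\frac{s\delta}{2}
\geq\frac{\eta^2(\Ksf-t)}{6t}\geq\frac{\eta^2\Hsf\Rsf_0}{6}.
\end{align*}
Finally, $x/\Hsf\leq\rsf/\Hsf+t^{-1/j}\leq2/\min\{\Hsf/\rsf,t^{1/j}\}$.
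\end{IEEEproof}

Theorem~\ref{thm:stair} loses nothing in $\Msf$ or in $\Rsf_2$. For this reason it leads to results with no multiplicative gap.

\begin{thm}
\label{thm:exact}
Fix $\rsf$, and let $t\to\infty$ with $t=o(\Hsf)$ and $\Nsf\geq\Ksf$.

(a) For every fixed $\beta\geq1/\rsf$,
\begin{align}
\Rsf_1^\star\big(\beta(1-\mu)\big)=\frac{\Ksf}{\Hsf}\Big(\rsf\big[1-(\rsf-1)\beta\big]^++o(1)\Big).
\end{align}

(b) Let $j\in[2:\rsf]$. If $f/t^{1/j}\to\infty$ and $f/t^{1/(j-1)}\to0$, then
\begin{align}
\Rsf_2^\star(f\Rsf_0)=\big(1-o(1)\big)\frac{1-\mu}{\rsf-j+1}.
\end{align}
\end{thm}

\begin{IEEEproof}
(a) Apply Lemma~\ref{lem:cut} with $x=i=1$ to the $s=\Ksf\rsf/\Hsf$ users of one relay. Since $s\mu=\rsf t/\Hsf\to0$, this gives the lower bound.

If $\beta\geq\frac{1}{\rsf-1}$, Theorem~\ref{thm:stair} with $j=2$ gives $\Rsf_1^\star\leq3\rsf^2\Rsf_0\sqrt t=o(\Ksf/\Hsf)$. If $\beta$ is smaller, route a fraction $\theta:=\rsf(1-(\rsf-1)\beta)$ of every message, and deliver the rest by the scheme with $j=2$. The first-hop load is $(\theta+o(1))\Ksf/\Hsf$. The second-hop load is $(1-\mu)\big(\frac\theta\rsf+\frac{1-\theta}{\rsf-1}\big)=\beta(1-\mu)$.

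(b) Eventually $f\geq3\rsf^2t^{1/j}$, so $\Rsf_2=\frac{1-\mu}{\rsf-j+1}$ is achievable. Suppose that $\Rsf_2=(1-\eta)\frac{1-\mu}{\rsf-j+1}$ is achievable for some $\eta>0$. The lower bound in~\eqref{eq:stair}, with $j-1$ in place of $j$, gives $\eta^2\leq12f/t^{1/(j-1)}$ for large $t$. Hence $\eta\to0$.
\end{IEEEproof}

\begin{rem}
In this regime, part (a) with $\beta=1/\rsf$ shows that no scheme can keep a constant-factor gain over routing, such as that of~\cite{wan}, without extra download. An excess of $1/(\rsf-1)$ times the minimum already gives a gain of order $\sqrt t$. By Theorem~\ref{thm:stair}, downloading more than $\rsf$ times the minimum does not improve the order of $\Rsf_1$ further.
\end{rem}

The constants in~\eqref{eq:stair} leave open how the steps depend on $\rsf$. To address this, we first make the first phase cheaper.

\subsection{Example~2}

Let $\rsf=4$ and $j=3$, so that $P_v$ may have degree one. Suppose that an interfering word $\cv'$ agrees with $\cv$ in no coordinate. Its term in~\eqref{eq:P} is then a constant, and one degree is unused.

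Write its packet as $w(z)=w^{(0)}(z)+z^2w^{(1)}(z)$, with both parts of degree at most one. The polynomial $w^{(0)}(z)+z_h^2w^{(1)}(z)$ also has degree at most one, and it equals $w(z_h)$ at $z_h$. It can therefore replace the constant. To evaluate it, relay $g$ needs only $w^{(0)}(z_g)$ and $w^{(1)}(z_g)$, which is half a packet. Full copies are needed only for words close to $\cv$. We will choose a code in which close words share a small part of the grid.

\subsection{Detailed Description of the Improved Scheme}
\label{sub:imp}

Fix $\kappa\in[j-1]$ and prime powers $n_1,n_2\geq\rsf$. Put $n:=n_1n_2$, and assume again that $q=(\rsf-1)n+1\leq\Hsf$. Regard each element of $[n]$ as a pair of digits in $[n_1]\times[n_2]$. Let $\Cc$ consist of the words whose first digits form a word of an RS code of dimension $j-\kappa$, and whose second digits form a word of an RS code of dimension $j-1$. Then $|\Cc|=n^{j-1}/n_1^{\kappa-1}$.

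\paragraph*{First phase}
Write each packet as $w(z)=\sum_\ell z^{\ell\kappa}w^{(\ell)}(z)$, with $\lceil\rsf/\kappa\rceil$ polynomials $w^{(\ell)}$ of degree less than $\kappa$. The first $(\rsf-1)n_2+1$ relays of $\sigma$ receive $W_{\Jc,\sigma}$ in full. Each of the first $q$ relays $g$ of $\sigma$ receives the values $w^{(\ell)}(z_g)$ for all packets of $W_{\Jc,\sigma}$. These values take at most a fraction $2/\kappa$ of its length. Since $n_2\leq n/\kappa$, the load of this phase is at most $(3\rsf n/\kappa)\Rsf_0$.

\paragraph*{Second phase}
The sums are formed as before, with a more specific ordering $\tau_\cv$. It starts with the $(\rsf-1)(n_2-1)$ positions $(i,a)$ for which $a\neq c_i$ has the same first digit as $c_i$. The other grid positions follow. By the argument for (P), the relays at the starting positions hold the packets contributing to $V_{\phi,\cv}$ in full. All relays $\phi(i,a)$ with $a\neq c_i$ hold their coded values.

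It remains to define the term of each $\cv'\neq\cv$ in~\eqref{eq:P}.
\begin{itemize}
\item Suppose that $\cv'$ and $\cv$ have the same word of first digits. Then $|\Dc_{\cv'}|\leq j-2$, and every relay $\phi(i,c_i)\notin\Dc_{\cv'}$ holds $w_{\cv'}$ in full. We keep the term unchanged.
\item Otherwise $|\Dc_{\cv'}|\leq j-\kappa-1$. We replace the constant $w_{\cv'}(z_h)$ by the polynomial $\sum_\ell z_h^{\ell\kappa}w_{\cv'}^{(\ell)}(z)$. The term keeps its value at $z_h$ and has degree at most $(\kappa-1)+(j-\kappa-1)=j-2$. Every relay $\phi(i,c_i)\notin\Dc_{\cv'}$ can evaluate it at its own point.
\end{itemize}
Properties (i)--(iii) still hold, so the same rounds achieve
\begin{align}
\frac{\Rsf_1}{\Rsf_0}\leq\frac{3\rsf n}{\kappa}+\frac{(t+1)n_1^{\kappa-1}}{n^{j-1}},
\qquad\Rsf_2=\frac{1-\mu}{\rsf-j+1}.
\label{eq:imp}
\end{align}

\subsection{Optimality Results for the Improved Scheme}

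Call a scheme {\it message-wise} if it satisfies two conditions. First, it uses MAN placement, and the $X_h$ are functions of the MAN messages. Second, each $X_{h\to k}$ is a concatenation of fixed-length blocks, one for each $\Jc\ni k$, and user $k$ can decode $W_\Jc$ from its $\rsf$ blocks labeled $\Jc$ alone. The server may code across messages arbitrarily, and no linearity is assumed. Routing, flooding and both schemes above are message-wise.

\begin{thm}
\label{thm:height}
Fix $\rsf$ and $j\in[2:\rsf]$, and let $t\to\infty$ with $t=o(\Hsf)$ and $\Nsf\geq\Ksf$. Let $f_j\Rsf_0$ be the infimum of $\Rsf_1$ over message-wise schemes with $\Rsf_2=\frac{1-\mu}{\rsf-j+1}$. Then
\begin{align*}
\frac13-o(1)\leq\frac{f_j}{\big(\binom{\rsf}{j-1}t\big)^{1/j}}\leq7\min\{j-1,\log_22\rsf\}+o(1).
\end{align*}
\end{thm}

\begin{IEEEproof}
{\it Upper bound.} Let $n_1$ be the power of two in $[\rsf,2\rsf)$ and let $\kappa:=\lceil(j-1)/\log_22\rsf\rceil$. Then $n_1^{\kappa-1}\leq2^{j-1}$. By the prime number theorem, we can choose a prime $n_2$ such that $n=(2+o(1))(t\kappa/\rsf)^{1/j}$. Eventually $n_2\geq\rsf$ and $q\leq\Hsf$, and~\eqref{eq:imp} gives
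\begin{align*}
f_j\leq(7+o(1))(\rsf/\kappa)^{1-1/j}\,t^{1/j}.
\end{align*}
The claim follows from $\binom{\rsf}{j-1}\geq\big(\frac{\rsf}{j-1}\big)^{j-1}$ and $1\leq\frac{j-1}{\kappa}\leq\min\{j-1,\log_22\rsf\}$.

{\it Lower bound.} Put $m:=t+1$ and $b:=\rsf-j+1$, and consider message-wise schemes with $\Rsf_1=f\Rsf_0$. We may assume $f=O(t^{1/j})$, and $f\to\infty$ by Theorem~\ref{thm:stair}. Fix distinct demands. The $W_\Jc$ are then independent and uniform, and we measure entropy in units of one message.

Let $\Pc$ contain each relay independently with probability $p$. Below, information quantities are evaluated for fixed sets of relays, and $\E$ averages over these sets. By independence, $\sum_\Jc I(W_\Jc;X_\Pc)\leq H(X_\Pc)$. Each $X_h$ has at most $f\binom{\Ksf}{m}/\Hsf$ units. Hence
\begin{align}
\operatorname{avg}_\Jc\,\E\,I(W_\Jc;X_\Pc)\leq pf.
\label{eq:budget}
\end{align}
Let $\pi_i(p)$ be the probability that $\Pc$ contains at least $i$ relays of a given user. As $p\to0$, we have $\pi_i(p)\sim\binom{\rsf}{i}p^i$.

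Call $k\in\Jc$ {\it isolated} if it shares no relay with another user of $\Jc$. Among all pairs $(\Jc,k)$ with $k\in\Jc$, the fraction that are not isolated is $O(t\rsf^2/\Hsf)=o(1)$.

For a pair $(\Jc,k)$, write $W=W_\Jc$, and let $Y_h$, $h\in\Hc_k$, be the blocks labeled $\Jc$ that user $k$ receives. For a uniform $(j-1)$-subset $\Ac$ of $\Hc_k$, with $\Ac^c:=\Hc_k\setminus\Ac$, define
\begin{align*}
\lambda_{\Jc,k}:=\E\,I(W;Y_\Ac),\qquad e_{\Jc,k}:=\E\,H(Y_{\Ac^c}|Y_\Ac,W).
\end{align*}
Let $\bar\lambda$ and $\bar e$ be their averages over all pairs.

{\it Step~1: $j-1$ blocks reveal almost nothing.}
Choose $p$ such that $m\pi_{j-1}(p)=1/2$, so that $p=O(t^{-1/(j-1)})$. For an isolated $k\in\Jc$, consider the event that $k$ is the only isolated user of $\Jc$ with at least $j-1$ relays in $\Pc$. These events are disjoint, and each has probability at least $\pi_{j-1}(1-m\pi_{j-1})=\frac1{4m}$. Given the event of $k$, a random $(j-1)$-subset of $\Pc\cap\Hc_k$ is uniform among the $(j-1)$-subsets of $\Hc_k$. Therefore
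\begin{align*}
\E\,I(W_\Jc;X_\Pc)\geq\frac1{4m}\sum_{k\in\Jc\text{ isolated}}\lambda_{\Jc,k}.
\end{align*}
Since $\lambda_{\Jc,k}\leq1$, \eqref{eq:budget} gives $\bar\lambda\leq4pf+o(1)=o(1)$.

{\it Step~2: the message and $j-1$ blocks almost determine the other blocks.}
Decodability gives
\begin{align*}
1=I(W;Y_\Ac)+H(Y_{\Ac^c}|Y_\Ac)-H(Y_{\Ac^c}|Y_\Ac,W).
\end{align*}
The constraint on $\Rsf_2$ says that the average block has length at most $1/b$, and $|\Ac^c|=b$. So the middle term is at most $1$ on average, and $\bar e\leq\bar\lambda=o(1)$.

{\it Step~3: $j$ blocks reveal a share of whatever is still unknown.}
Let $\Lambda$ be any random variable, and fix $\Ac$. By the chain rule and subadditivity,
\begin{align*}
&\sum_{h\in\Ac^c}I(W;Y_\Ac,Y_h|\Lambda)\\
&\geq I(W;Y_\Ac|\Lambda)+\sum_{h\in\Ac^c}I(W;Y_h|Y_\Ac,\Lambda)\\
&\geq I(W;Y_\Ac|\Lambda)+H(Y_{\Ac^c}|Y_\Ac,\Lambda)-bH(Y_{\Ac^c}|Y_\Ac,W)\\
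&\geq H(W|\Lambda)-bH(Y_{\Ac^c}|Y_\Ac,W).
\end{align*}
The last line uses decodability. Average over $\Ac$ and divide by $b$. For a uniform $j$-subset $\Bc$ of $\Hc_k$, we obtain
\begin{align}
\E\,I(W;Y_\Bc|\Lambda)\geq H(W|\Lambda)/b-e_{\Jc,k}.
\label{eq:fresh}
\end{align}

{\it Step~4: the shares of different users add up.}
Now take $p:=1/(2f)$. Let $k_1,k_2,\dots$ be the isolated users of $\Jc$. Let $\Lambda_i$ consist of the signals $X_h$ with $h\in\Pc\cap(\Hc_{k_1}\cup\dots\cup\Hc_{k_{i-1}})$. This index set is independent of $\Pc\cap\Hc_{k_i}$, so~\eqref{eq:fresh} applies with $\Lambda=\Lambda_i$. Using also $H(W_\Jc|\Lambda_i)\geq H(W_\Jc|X_\Pc)$, we get
\begin{align*}
\E\,I(W_\Jc;X_\Pc)&\geq\sum_i\E\,I(W_\Jc;X_{\Pc\cap\Hc_{k_i}}|\Lambda_i)\\
&\geq\pi_j(p)\sum_i\Big(\frac{\E\,H(W_\Jc|X_\Pc)}{b}-e_{\Jc,k_i}\Big).
\end{align*}
Average over $\Jc$. By~\eqref{eq:budget}, the left side averages to at most $1/2$, and $\E\,H(W_\Jc|X_\Pc)\in[0,1]$ averages to at least $1/2$. Almost all pairs are isolated and every $e_{\Jc,k}$ is nonnegative. Thus
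\begin{align*}
\frac12\geq m\pi_j(p)\Big(\frac{1/2-o(1)}{b}-\bar e\Big).
\end{align*}
Since $\bar e=o(1)$ and $p=1/(2f)\to0$, it follows that
\begin{align*}
(2f)^j\geq(1-o(1))\frac mb\binom{\rsf}{j}=(1-o(1))\frac mj\binom{\rsf}{j-1}.
\end{align*}
The inequality $2j^{1/j}<3$ completes the proof.
\end{IEEEproof}

\begin{rem}
For $j=2$, Theorem~\ref{thm:height} places $f_2$ within absolute constants of $\sqrt{\rsf t}$. As $\rsf$ grows, this step starts closer to the minimum download, but for message-wise schemes it also becomes higher.
\end{rem}

\section{Numerical Comparisons and Conclusions}
\label{sec:num}

Table~\ref{tab:num} lists $\Rsf_1/\Rsf_0$ for $\rsf=3$, in the limit $\Hsf\to\infty$ with $t$ fixed. The row for~\cite{wan} refers to its basic two-phase scheme, and its second-hop load counts only the pieces that a user needs for decoding. The last two rows evaluate~\eqref{eq:ach}, with $n=2,7,22,71$ for $j=2$ and $n=2,5,10,22$ for $j=3$. The scheme of~\cite{wan} has the lowest first-hop load in the first column. In the other three columns, the scheme with $j=2$ improves on it on both hops.

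\begin{table}[t]
\centering
\caption{$\Rsf_1/\Rsf_0$ for $\rsf=3$ and $\Hsf\to\infty$}
\label{tab:num}
\begin{tabular}{lccccc}
\toprule
& & \multicolumn{4}{c}{$t+1$}\\
Scheme & $\Rsf_2$ & $10$ & $10^2$ & $10^3$ & $10^4$\\
\midrule
Routing, \cite{zy} & $1/3$ & $10$ & $100$ & $1000$ & $10000$\\
\cite{wan} & $\approx1$ & $4$ & $34$ & $334$ & $3334$\\
Thm.~\ref{thm:ach}, $j=2$ & $1/2$ & $10$ & $29.3$ & $90.5$ & $283.8$\\
Thm.~\ref{thm:ach}, $j=3$ & $1$ & $7.5$ & $15$ & $31$ & $65.7$\\
\bottomrule
\end{tabular}
\end{table}

For fixed $\rsf$, extra download lowers the order of the server's load only when it frees a whole further dimension out of the $\rsf$ that a user receives. Three questions remain open. The lower bound of Theorem~\ref{thm:height} is proved only for message-wise schemes, and we do not know whether decoding many messages jointly can improve the dependence on $\rsf$. Our relays compute linear combinations, and the tradeoff for relays that only forward packets may be different. Finally, we made no attempt to keep the subpacketization small.

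\begin{thebibliography}{99}

\bibitem{man} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.

\bibitem{ji} M.~Ji, M.~F. Wong, A.~M. Tulino, J.~Llorca, G.~Caire, M.~Effros, and M.~Langberg, ``On the fundamental limits of caching in combination networks,'' in \emph{Proc. IEEE SPAWC}, 2015.

\bibitem{wan} K.~Wan, M.~Ji, P.~Piantanida, and D.~Tuninetti, ``Caching in combination networks: A novel delivery by leveraging the network topology,'' arXiv:1802.10479.

\bibitem{tang} L.~Tang and A.~Ramamoorthy, ``Coded caching for networks with the resolvability property,'' in \emph{Proc. IEEE ISIT}, 2016.

\bibitem{zy} A.~A. Zewail and A.~Yener, ``Combination networks with or without secrecy constraints: The impact of caching relays,'' arXiv:1712.04930.

\bibitem{srds} K.~Wan, M.~Ji, P.~Piantanida, and D.~Tuninetti, ``Caching in combination networks: Novel multicast message generation and delivery by leveraging the network topology,'' arXiv:1710.06752.

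\bibitem{asym} K.~Wan, D.~Tuninetti, M.~Ji, and P.~Piantanida, ``A novel asymmetric coded placement in combination networks with end-user caches,'' arXiv:1802.10481.

\bibitem{bounds} K.~Wan, D.~Tuninetti, M.~Ji, and P.~Piantanida, ``Combination networks with end-user-caches: Novel achievable and converse bounds under uncoded cache placement,'' arXiv:1701.06884.

\bibitem{relays} K.~Wan, D.~Tuninetti, P.~Piantanida, and M.~Ji, ``On combination networks with cache-aided relays and users,'' arXiv:1803.06123.

\bibitem{bayat} M.~Bayat, K.~Wan, and G.~Caire, ``Routing-based delivery in combination-type networks with random topology,'' arXiv:1903.06082.

\bibitem{mkr} P.~N. Muralidhar, D.~Katyal, and B.~S. Rajan, ``Maddah-Ali-Niesen scheme for multi-access coded caching,'' in \emph{Proc. IEEE ITW}, 2021.

\bibitem{cdi} R.~Cramer, I.~Damg{\aa}rd, and Y.~Ishai, ``Share conversion, pseudorandom secret-sharing and applications to secure computation,'' in \emph{Proc. TCC}, 2005.

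\bibitem{srr} N.~B. Shah, K.~V. Rashmi, and K.~Ramchandran, ``One extra bit of download ensures perfectly private information retrieval,'' in \emph{Proc. IEEE ISIT}, 2014.

\bibitem{fghk} R.~Freij-Hollanti, O.~W. Gnilke, C.~Hollanti, and D.~A. Karpuk, ``Private information retrieval from coded databases with colluding servers,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~1, 2017.

\bibitem{fikw} I.~Fosli, Y.~Ishai, V.~I. Kolobov, and M.~Wootters, ``On the download rate of homomorphic secret sharing,'' in \emph{Proc. ITCS}, 2022.

\bibitem{kt} J.~Katz and L.~Trevisan, ``On the efficiency of local decoding procedures for error-correcting codes,'' in \emph{Proc. ACM STOC}, 2000.

\bibitem{sep} N.~Naderializadeh, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``On the optimality of separation between caching and delivery in general cache networks,'' in \emph{Proc. IEEE ISIT}, 2017.

\end{thebibliography}

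\end{document}
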